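\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Prob}{{\bf P}}
\newcommand{\E}{{\bf E}}
\newcommand{\D}{{\bf D}}
\newcommand{\one}{{\bf 1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Penalized SUM Schemes Form a Nearly Complete Class\\ for Monotone Fusion of Local CUSUM Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the monitoring of $K$ independent data streams by local CUSUM statistics, when an event may affect an unknown subset of the streams. The local pre-change and post-change densities are known, may differ between streams, and obey uniform moment and tail bounds. Consider any scheme that is monotone in the local statistics, possibly with unlimited memory, and whose average run length to false alarm is at least $\gamma\ge C_0\log^2(2K)$. We prove that some penalized sum of the current local statistics meets the same constraint and matches its Lorden detection delay, for all affected subsets at once, up to an additive $C\log\log(K\gamma)$. The constants do not depend on $K$, and an excess of this order is unavoidable for two normal streams. The proof rests on the Park--Pham theorem on expectation thresholds. Two examples follow. For nonhomogeneous normal streams we identify the delays that monotone schemes can achieve, up to a factor of two and the same additive term. For homogeneous streams we show that one explicit SUM-shrinkage scheme is minimax among monotone schemes, up to that term, for every number of affected streams.
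\end{abstract}

\section{Introduction}

Surveillance systems and sensor networks often watch a large number $K$ of data streams for an event that will change only some of them. For a single stream with known pre-change and post-change distributions the problem is solved: the CUSUM procedure of Page \cite{page} minimizes the worst-case detection delay of Lorden \cite{lorden71} under a false alarm constraint (Moustakides \cite{moustakides}). For many streams it is therefore natural to run one CUSUM statistic at each sensor and to let a fusion center combine the results.

Many ways of combining them have been proposed. One may take the maximum (Tartakovsky et al.\ \cite{tartakovsky}), the sum (Mei \cite{mei}), a sum after hard, soft or order thresholding (Liu, Zhang and Mei \cite{lzm}), or the higher criticism of the local $p$-values (Gong, Kipnis and Xie \cite{gong}). The available theory compares particular rules with a centralized benchmark. For fixed $K$, first-order optimality is proved in \cite{mei,lzm}, and Fellouris and Sokolov \cite{fellouris} obtain second-order optimality with rules that use more than the local CUSUM statistics. For normal streams and $K\to\infty$, Chan \cite{chan} finds the optimal centralized delay. He attains it with a sum of transformed CUSUM statistics when these are tuned to a sparsity-dependent shift and the change does not occur during an initial period.

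Liu, Zhang and Mei \cite{lzm} raise a broader issue. They contend that the inefficiency of parallel local monitoring is caused by poor combining rules, and they leave the choice of the rule to the application. To settle this one has to understand \emph{all} combining rules. Which of them are worth considering, and what can the best ones achieve? A scheme has $2^K-1$ delays, one for each affected subset. It may favor some sensors, exploit the geometry of the network, remember earlier messages, or vary its thresholds over time.

In this article we answer these questions for independent streams with known local distributions, under Lorden's criterion and the conditions (\ref{eq:assume}) and (\ref{eq:gamma}) below. We require only that a scheme be \emph{monotone}: larger local CUSUM statistics never postpone the alarm. This is the classical requirement for combining independent tests (Birnbaum \cite{birnbaum}). Our main result is a complete class theorem. Every monotone scheme is matched on all affected subsets simultaneously, up to $C\log\log(K\gamma)$ time steps, by a scheme that stops as soon as the current CUSUM statistics of some subset $U$ sum to a threshold $a_U$. To our knowledge no result of this kind was available. For homogeneous streams the method singles out one shrinkage function, and it yields the exact first-order delay of the best monotone scheme. For normal streams this delay is larger than the centralized one, so part of the loss cannot be repaired by any monotone rule.

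The proof starts from an observation of Chan \cite{chan}: CUSUM statistics that begin at zero lie below their stationary level for a while. We show that this gap is wide enough to hold a sparse random set of streams that look as if they were affected. A monotone scheme with few false alarms can therefore react only to patterns that such a random set rarely contains. By the theorem of Park and Pham \cite{pp}, conjectured by Kahn and Kalai \cite{kk}, every such family of patterns is explained by a union bound, and the terms of this union bound supply the thresholds $a_U$. Expectation thresholds have been used before in statistics, for the off-line recovery of planted structures; see Lee et al.\ \cite{lee} and the references there.

Section 2 introduces the schemes and states the general results. Section 3 applies them to nonhomogeneous sensors and Section 4 to homogeneous sensors. The theorems are proved in Section 5.

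\section{The Proposed Methodology}

The observations $X_{k,n}$, $1\le k\le K$, $n\ge1$, are independent. At an unknown time $\nu$ an event affects an unknown nonempty set $S\subseteq\{1,\dots,K\}$. The density of $X_{k,n}$ is $g_k$ if $k\in S$ and $n\ge\nu$, and is $f_k$ otherwise. The densities $f_k$ and $g_k$ are known and mutually absolutely continuous. The local CUSUM statistics are
\[
W_{k,n}=\max(W_{k,n-1}+Z_{k,n},\,0),\qquad W_{k,0}=0,\qquad Z_{k,n}=\log\frac{g_k(X_{k,n})}{f_k(X_{k,n})},
\]
and we put $W_n=(W_{1,n},\dots,W_{K,n})$. Throughout the article we assume that, for some $B\ge1$ and every $k$, the increment $Z=Z_{k,n}$ satisfies
\begin{equation}\label{eq:assume}
I_k:=\E_{g_k}Z\ge \frac1B,\qquad \E_{g_k}Z^2\le B,\qquad \E_{f_k}(z-Z\mid Z\le z)\le B\quad(z\le0).
\end{equation}
The first two conditions are uniform versions of those in \cite{lzm}. The third is an overshoot condition, imposed when $\Prob_{f_k}(Z\le z)>0$. It is automatic if $Z\ge-B$. All three hold for shifts from $N(0,1)$ to $N(\mu_k,1)$ with $|\mu_k|$ bounded away from $0$ and $\infty$. The letter $C$, with or without a subscript, denotes a constant that depends only on $B$. Without a subscript it may change from line to line.

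A scheme is a stopping time $T$, and the false alarm constraint is
\begin{equation}\label{eq:arl}
\E^{(\infty)}(T)\ge\gamma,
\end{equation}
where $\E^{(\infty)}$ refers to the case of no change. Lorden's detection delay for the affected set $S$ is
\[
\D_S(T)=\sup_{\nu\ge1}\ \operatorname*{ess\,sup}\ \E^{(\nu)}_S\big((T-\nu+1)^+\ \big|\ X_{k,n},\ k\le K,\ n<\nu\big).
\]
Our comparisons of delays assume that, for a sufficiently large constant $C_0$,
\begin{equation}\label{eq:gamma}
\gamma\ge C_0\log^2(2K).
\end{equation}

A function is called increasing if it is nondecreasing in every coordinate, and a set is increasing if its indicator is. A \emph{monotone scheme} is a stopping time of the form
\begin{equation}\label{eq:mono}
T=\inf\{n\ge1:(W_1,\dots,W_n)\in\mathcal A_n\},
\end{equation}
where each $\mathcal A_n\subseteq[0,\infty)^{Kn}$ is an increasing Borel set. Some restriction is needed to give meaning to ``combining local procedures,'' because $W_{k,n}-W_{k,n-1}$ reveals the raw increment whenever $W_{k,n}>0$. The class (\ref{eq:mono}) contains the four CUSUM-based thresholding schemes of \cite{lzm}, as well as voting rules, runs rules, scans over connected subgraphs, and their time-varying versions.

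A \emph{penalized SUM scheme} stops at the first $n$ such that $\sum_{k\in U}W_{k,n}\ge a_U$ for some nonempty $U$, where the $a_U\in(0,\infty]$ are fixed thresholds. We parametrize the thresholds by a \emph{prior}, meaning a function $q\ge0$ on nonempty subsets with $\sum_Uq(U)\le1$. With $\ell=1+\log(4K\gamma)$, define
\begin{equation}\label{eq:Nq}
N_{q,b}=\inf\Big\{n\ge1:\ \max_U\Big[\sum_{k\in U}(W_{k,n}-b)+\log q(U)\Big]\ge\log(4\gamma)\Big\},\qquad N_q=N_{q,\log\ell}.
\end{equation}
This form is not new. A product prior gives soft-thresholding, as in the semi-Bayesian argument of \cite{lzm}, and weights on subsets appear in the centralized rules of \cite{fellouris}. Our point is that essentially no other form is needed.

\subsection{General Guidelines on False Alarms}

Let $\pi_k$ be the stationary law of the $k$-th CUSUM statistic when there is no change, and let $\pi=\pi_1\otimes\cdots\otimes\pi_K$. The first theorem reduces the calibration of a memoryless rule to one stationary tail probability, up to a factor that does not grow with $K$.

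\begin{theorem}\label{thm:arl}
Assume (\ref{eq:assume}). If $A\subseteq[0,\infty)^K$ is an increasing Borel set and $T_A=\inf\{n\ge1:W_n\in A\}$, then
\[
\frac1{2\pi(A)}\le\E^{(\infty)}(T_A)\le C\Big(\frac1{\pi(A)}+\log(2K)\Big).
\]
\end{theorem}

The lower bound is essentially the argument of \cite{mei,lzm}. The upper bound shows that replacing the run length by a stationary probability, as is done there, loses little.

To apply the theorem to $N_q$, recall that $\pi_k[x,\infty)\le e^{-x}$. Hence, for $(w_1,\dots,w_K)$ with law $\pi$ and $\bar w_k=\min(w_k,\ell-1)$,
\begin{equation}\label{eq:trunc}
\Prob(\bar w_k\ne w_k\mbox{ for some }k)\le\frac1{4\gamma},\qquad \E\, e^{\bar w_k}\le\ell .
\end{equation}
Thus $\sum_Uq(U)\prod_{k\in U}(e^{\bar w_k}/\ell)$ has mean at most one. By Markov's inequality the alarm region of $N_q$ has $\pi$-measure at most $1/(2\gamma)$. So $N_q$ satisfies (\ref{eq:arl}) for every prior $q$.

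\subsection{The Complete Class Theorem}

The following is our main result.

\begin{theorem}\label{thm:main}
Assume (\ref{eq:assume}) and (\ref{eq:gamma}). For every monotone scheme $T$ that satisfies (\ref{eq:arl}) there is a prior $q$ such that
\[
\D_S(N_q)\le\D_S(T)+C\log\log(K\gamma)\qquad\mbox{for all nonempty }S\subseteq\{1,\dots,K\}.
\]
\end{theorem}

The additive term cannot be replaced by $o(\log\log(K\gamma))$, however the thresholds $a_U$ are chosen.

\begin{proposition}\label{prop:sharp}
Let $K=2$, $f_k=N(0,1)$ and $g_k=N(\mu,1)$ with $\mu\neq0$ fixed. As $\gamma\to\infty$ there are monotone schemes $T$ satisfying (\ref{eq:arl}) such that every penalized SUM scheme $N$ satisfying (\ref{eq:arl}) has
\[
\D_{\{1,2\}}(N)\ge\D_{\{1,2\}}(T)+\frac{\log\log\gamma}{3\mu^2}-O(1).
\]
\end{proposition}

Three comments on Theorem \ref{thm:main} may be helpful. First, memory at the fusion center, time-varying thresholds and nonconvex transformations such as hard-thresholding can together save at most $C\log\log(K\gamma)$ steps. Up to that term, designing a monotone scheme amounts to choosing a prior.

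Second, suppose that stream $k\in S$ changes only after a finite lag, as allowed in \cite{lzm}. Lags cannot shorten the delay of a monotone scheme, and they lengthen that of $N_q$ by at most the largest lag. So the theorem persists with the largest lag added to its right-hand side.

Third, the theorem concerns local CUSUM statistics and the worst-case delay. It says nothing about other local statistics or about the steady-state delay. Also, the prior may have a large support, so $N_q$ need not be cheap to compute. Section 4 gives a scheme of cost $O(K)$ per step for homogeneous streams.

\section{A First Example: Nonhomogeneous Sensors with Prescribed Delays}

Suppose that a designer assigns a target delay $t_S\in[0,\infty]$ to each nonempty set $S$, with $t_S=\infty$ for sets of no interest. Can all the targets be met? The next theorem gives a criterion in which time no longer appears. Let $V_1,\dots,V_K$ be independent exponential variables with mean one, and let
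\[
\bar I_k=\log\E_{g_k}e^{Z}\in[I_k,\infty]
\]
be the R\'enyi divergence of order two.

\begin{theorem}\label{thm:targets}
Assume (\ref{eq:assume}) and (\ref{eq:gamma}).
\begin{description}
\item[(i)] If $\Prob\big(\min_{k\in S}V_k/I_k\ge t_S\mbox{ for some }S\big)\le1/\gamma$, then there is a prior $q$ such that $\D_S(N_q)\le t_S+C\log\log(K\gamma)$ for all $S$.
\item[(ii)] If a monotone scheme $T$ satisfies (\ref{eq:arl}) and $\D_S(T)\le t_S$ for all $S$, then
\[
\Prob\Big(\min_{k\in S}V_k/\bar I_k\ge t_S+C\log\log(K\gamma)\mbox{ for some }S\Big)\le1/\gamma .
\]
\end{description}
\end{theorem}

For normal mean shifts $\bar I_k=2I_k$, so the two conditions agree up to a factor of two. For instance, let $\mathcal F$ be any family of possible affected sets, such as the paths or clusters of a network. Let $t^*$ be the upper $1/\gamma$ quantile of $\max_{S\in\mathcal F}\min_{k\in S}V_k/I_k$. Then, for normal streams,
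\[
\tfrac12t^*-C\log\log(K\gamma)\ \le\ \inf_T\max_{S\in\mathcal F}\D_S(T)\ \le\ t^*+C\log\log(K\gamma),
\]
where $T$ ranges over the monotone schemes satisfying (\ref{eq:arl}). Both ends occur to first order. The upper end occurs for $K=1$ by \cite{lorden71}. The lower end occurs in Corollary \ref{cor:const} below with $\beta\le2/3$, where $t^*\sim\beta(\log K)/I_1$.

\section{A Second Example: Homogeneous Sensors with Unknown Sparsity}

Now let all streams share one pair $(f,g)$. Consider the SUM-shrinkage scheme
\begin{equation}\label{eq:Nh}
N_h=\inf\Big\{n\ge1:\sum_{k=1}^Kh(W_{k,n})\ge a\Big\},\qquad h(w)=\log\Big(1+\frac{e^w}{K\ell}\Big),\qquad a=1+\log(4\gamma).
\end{equation}
Up to an additive constant, $h$ is the transformation of Xie and Siegmund \cite{xs} with a mixing weight slightly below $1/K$. Its use with local CUSUM statistics is mentioned in \cite{fellouris,lzm}. By (\ref{eq:trunc}), $\prod_ke^{h(\bar w_k)}$ has mean at most $(1+1/K)^K\le e$, so
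\begin{equation}\label{eq:htail}
\pi\Big\{\sum_kh(w_k)\ge x\Big\}\le\frac1{4\gamma}+e^{1-x}.
\end{equation}
With $x=a$, Theorem \ref{thm:arl} shows that $N_h$ satisfies (\ref{eq:arl}).

\begin{theorem}\label{thm:homog}
Assume (\ref{eq:assume}), (\ref{eq:gamma}) and homogeneous streams. For every monotone scheme $T$ that satisfies (\ref{eq:arl}) and every $1\le m\le K$,
\[
\max_{|S|=m}\D_S(N_h)\le\binom Km^{-1}\sum_{|S|=m}\D_S(T)+C\log\log(K\gamma).
\]
\end{theorem}

Thus knowing the number of affected streams is worth at most $C\log\log(K\gamma)$ steps to a monotone scheme. The best delay in the class can now be computed from the single scheme $N_h$.

\begin{corollary}\label{cor:const}
Fix $\beta\in(0,1)$ and a pair $(f,g)$ satisfying (\ref{eq:assume}) for which $\Lambda(s)=\log\E_ge^{sZ}$ is finite at some $s>1$. Let $K\to\infty$ with $m=K^{1-\beta+o(1)}$, $\log\gamma=K^{o(1)}$ and (\ref{eq:gamma}). Then, over the monotone schemes satisfying (\ref{eq:arl}),
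\[
\inf_T\max_{|S|=m}\D_S(T)\sim\tau\log K,\qquad \tau=\max_{0<s\le1}\frac{s+\beta-1}{\Lambda(s)} .
\]
\end{corollary}

\begin{proof}
Since $\log\log(K\gamma)=o(\log K)$, Theorem \ref{thm:homog} reduces the claim to $N_h$, whose worst case is $\nu=1$.

An alarm at time $n$ requires a contribution of at least $a-1$ from the unaffected streams or of at least $1$ from the affected ones. The first event has probability at most $1/\gamma$ by (\ref{eq:htail}). For $0<s\le1$ we have $h(w)\le s^{-1}K^{-s}e^{sw}$ and $\E_ge^{sW_{k,n}}\le(n+1)e^{n\Lambda(s)}$. So the second event has probability at most $s^{-1}mK^{-s}(n+1)e^{n\Lambda(s)}$. Take the maximizing $s$ and any $\tau'<\tau$. Summing over $n$ gives $\Prob(N_h\le\tau'\log K)\to0$.

Next let $\tau'>\tau$ and $t=\lceil\tau'\log K\rceil$, and let $Y$ be a sum of $t$ post-change increments. Let $s$ minimize $\tau'\Lambda(s)-s$ over $[0,1]$ and put $y=\tau'\Lambda'(s)$. The first-order condition gives $\min(0,y-1)=s(y-1)$, also when $s$ is an endpoint. Under the law tilted by $e^{sY}$ we have $Y/\log K\to y$ in probability. Hence
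\[
m\,\E_g\min(1,e^Y/K)\ge K^{1-\beta+\tau'\Lambda(s)-s-o(1)}\ge K^c
\]
for some $c>0$ and all large $K$. Now $h(w)\ge\min(1,e^w/K)/(2\ell)$ and $2\ell a=K^{o(1)}$, so Chebyshev's inequality gives $\Prob(N_h\le t)\to1$. Applying this to successive blocks of $t$ steps bounds the delay by $(1+o(1))t$.
\end{proof}

For a shift from $N(0,1)$ to $N(\mu,1)$ with $\mu>0$ we have $\Lambda(s)=\mu^2s(1+s)/2$, and
\[
\frac{\mu^2}2\,\tau=\begin{cases}\beta/2,&0<\beta\le2/3,\\[2pt] \big(\sqrt{2-\beta}-\sqrt{1-\beta}\big)^2,&2/3<\beta<1.\end{cases}
\]
If $\beta<1/2$, the centralized rule that stops when $\sum_kX_{k,n}\ge\sqrt{2K\log\gamma}$ satisfies (\ref{eq:arl}) and has delay tending to $1$. The relative loss of every monotone scheme is then unbounded. If $\beta>1/2$, the centralized constant of Chan \cite{chan}, derived for the conditional expected delay, is $\beta-1/2$ up to $\beta=3/4$ and $(1-\sqrt{1-\beta})^2$ beyond. It is strictly smaller than the constant above.

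\section{Proofs of the Theorems}

\subsection{Preliminaries}

We omit the index $k$ when only one stream is involved. For increments $Z=(Z_1,\dots,Z_t)$ put $Y_u=Z_1+\cdots+Z_u$, $Y_0=0$ and $d_u=-\min_{0\le i\le u}Y_i$. The CUSUM path started from $x\ge0$ is
\begin{equation}\label{eq:path}
w(x;Z)=(w_u(x;Z))_{1\le u\le t},\qquad w_u(x;Z)=Y_u+\max(x,d_u).
\end{equation}
By the recursion, it is increasing in $(x,Z)$.

Write $R\succeq R'$ if $R(\Phi):=\int\Phi\,dR\ge R'(\Phi)$ for all bounded increasing $\Phi$. We use three classical facts. Bounded increasing functions of independent real variables are nonnegatively correlated (Harris \cite{harris}). If $R\succeq R'$ on $\mathbb R^t$, there is a coupling that is ordered coordinatewise (Strassen \cite{strassen}). A random walk with steps $\zeta$ of positive mean overshoots any level $x\geq 0$ by at most $\E\zeta^2/\E\zeta$ on average (Lorden \cite{lorden70}).

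There are $\rho,\kappa\in(0,1)$, depending only on $B$, such that for all $k$ and $x\ge0$,
\begin{equation}\label{eq:basic}
\E_{f_k}e^{Z/2}=\E_{g_k}e^{-Z/2}\le\rho,\qquad \kappa e^{-x}\le\pi_k(x,\infty)\le\pi_k[x,\infty)\le e^{-x},\qquad\pi_k\{0\}\ge1-\rho .
\end{equation}
Indeed, the Cauchy--Schwarz inequality and (\ref{eq:assume}) give $\Prob_g(Z\ge1/(2B))\ge1/(4B^3)$. The first claim follows because $2(1-\E_ge^{-Z/2})=\E_g(1-e^{-Z/2})^2$. The stationary law is that of $\sup_{u\ge0}Y_u$ under $f$, so the upper tail bound is the maximal inequality for the martingale $e^{Y_u}$. If $\sigma$ is the first time that $Y_u>x$, then $\pi_k(x,\infty)=\E_ge^{-Y_\sigma}\ge e^{-x-B^2}$ by the inequalities of Jensen and Lorden. Finally, $\pi_k\{0\}=\exp\{-\sum_uu^{-1}\Prob_f(Y_u>0)\}$ (see Siegmund \cite[Ch.~VIII]{siegmund}), and $\Prob_f(Y_u>0)\le\rho^u$.

\subsection{Proof of Theorem \ref{thm:arl}}

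Let $\Prob_\pi$ denote the law of the no-change process $(W_n)$ started from $\pi$. It forgets its past at a rate that does not depend on $K$, as far as monotone functions can tell. The tensorization step below follows the idea of Witsenhausen \cite{witsenhausen}.

\begin{lemma}\label{lem:mix}
Let $\Theta$ be a bounded function of $(W_s)_{s\le n}$, and let $\Psi$ be a bounded increasing or decreasing function of finitely many $W_s$ with $s\ge n+t$. Under $\Prob_\pi$,
\[
|\Cov(\Theta,\Psi)|\le r_t\sd(\Theta)\sd(\Psi),\qquad r_t=\rho^t/\sqrt{\kappa(1-\rho)} .
\]
\end{lemma}

\begin{proof}
By the Markov property and (\ref{eq:path}), we may assume that $\Theta$ is a function of $W_0$ and $\Psi$ is an increasing function of $W_t$.

First let $K=1$ and $\Psi=\psi(W_t)$. Normalize $\psi(0)=0$ and set $\psi=0$ on the negative axis. Let $\|\cdot\|$ be the norm of $L^2(\pi)$. The superlevel sets of $\psi^2$ are half-lines, so (\ref{eq:basic}) gives $\|\psi(\cdot+y)\|^2\le\kappa^{-1}e^y\|\psi\|^2$ for all real $y$. By (\ref{eq:path}),
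\[
0\le\psi(w_t(x;Z))-\psi(w_t(0;Z))\le\psi(x+Y_t).
\]
Minkowski's inequality now yields
\[
\sd\big(\E(\Psi\mid W_0)\big)\le\E\|\psi(\cdot+Y_t)\|\le\kappa^{-1/2}\rho^t\|\psi\|.
\]
Also $(\int\psi\,d\pi)^2\le\pi(0,\infty)\|\psi\|^2\le\rho\|\psi\|^2$, so $\sd(\Psi)^2\ge(1-\rho)\|\psi\|^2$. This proves the case $K=1$.

In general, reveal the independent pairs $(W_{k,0},W_{k,t})$ one at a time, and let $\Theta_k$ and $\Psi_k$ be the resulting martingale differences. Given the earlier pairs, $\Theta_k$ is a centered function of $W_{k,0}$ and $\Psi_k$ is a centered increasing function of $W_{k,t}$. Hence $|\E\Theta_k\Psi_k|\le r_t(\E\Theta_k^2\,\E\Psi_k^2)^{1/2}$. Sum over $k$ and apply the Cauchy--Schwarz inequality.
\end{proof}

For a monotone scheme $T$, let $A_{\nu,t}$ be the set of sequences of $t$ vectors that make the scheme stop by time $\nu+t-1$ when they follow $\nu-1$ zero vectors. This set is increasing. By monotonicity, $(W_\nu,\dots,W_{\nu+t-1})\in A_{\nu,t}$ implies $T\le\nu+t-1$, whatever the earlier values were.

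\begin{lemma}\label{lem:quiet}
Let $0<\lambda\le1$. Suppose that for every $\nu$ there is $t(\nu)\ge1$ with $\Prob_\pi(A_{\nu,t(\nu)})\ge\lambda t(\nu)$. Then $\E^{(\infty)}(T)\le C(1/\lambda+\log(2K))$.
\end{lemma}

\begin{proof}
We first work under $\Prob_\pi$. Take a block of $n$ consecutive times. Starting at its left end, lay windows $[\nu,\nu+t(\nu)-1]$ end to end for as long as they fit. Since $t(\nu)\le1/\lambda$, they cover at least $n-1/\lambda$ times. Let $\eta$ count the windows on which the path lies in the corresponding set $A_{\nu,t(\nu)}$. Then $\E\eta\ge\lambda n-1$. The $i$-th and $i'$-th windows are at least $|i-i'|$ steps apart, so Lemma \ref{lem:mix} bounds the variance of $\eta$ by $(1+2\sum_{t\ge1}r_t)\E\eta$. Call the block quiet if $\eta=0$. By Chebyshev's inequality this has probability at most $1/16$ for a suitable $n=\lceil C/\lambda\rceil$.

Take $j$ such blocks separated by gaps of $n'$ steps, where the constant $n'$ satisfies $r_{n'}\le1/4$. Let $u_i$ be the conditional probability that blocks $i,\dots,j$ are all quiet, given the state at the first time of block $i$. Put $u_{j+1}=1$. Each $u_i$ is a decreasing function of that state. Let $v$ be the conditional expectation of $u_{i+1}$ given the path up to the end of block $i$. By Lemma \ref{lem:mix}, $\|v-\E v\|_2\le\|u_{i+1}\|_2/4$. Therefore
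\[
\|u_i\|_2\le\|v\,\one\{\mbox{block $i$ is quiet}\}\|_2\le\tfrac14\E v+\|v-\E v\|_2\le\tfrac12\|u_{i+1}\|_2 .
\]
So all $j$ blocks are quiet with probability at most $2^{-j}$.

Drive the stationary process and the process started at zero by the same increments. By (\ref{eq:path}) they agree from time $s$ on unless $W_{k,0}+Y_{k,s}>0$ for some $k$. By (\ref{eq:basic}) this has probability at most $2K\rho^s$. Put $s_0=\lceil\log(2K)/\log(1/\rho)\rceil$ and start the $j$ blocks at time $s_0+j$. Then
\[
\Prob^{(\infty)}\big(T>s_0+j(n+n'+1)\big)\le\rho^j+2^{-j}.
\]
Summing over $j$ proves the lemma.
\end{proof}

For $T=T_A$ we have $A_{\nu,1}\supseteq A$, so Lemma \ref{lem:quiet} with $\lambda=\pi(A)$ gives the upper bound in Theorem \ref{thm:arl}. The process started at zero lies below the stationary one, so $\Prob^{(\infty)}(T_A>n)\ge(1-n\pi(A))^+$. Summing over $n\ge0$ gives the lower bound. \qed

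\subsection{Affected-Looking Streams Under the Stationary Law}

From now on put
\[
M=\lceil C_1\log(K\gamma)\rceil,\qquad p_j=M^{-8}e^{-j}\quad(1\le j\le M).
\]
We first choose $C_1$ large in terms of $B$, and then $C_0$ large in terms of $B$ and $C_1$. Thus $M$ exceeds any fixed constant that arises, while (\ref{eq:gamma}) makes $M^2/\gamma$ as small as we wish.

In this subsection fix one stream and a time $t\le M$. Let $P$ and $Q$ be the laws of $Z=(Z_1,\dots,Z_t)$ under $f$ and $g$, so that $dQ/dP=e^{Y_t}$. Let $P^0$ and $Q^0$ be the corresponding laws of the path $w(0;Z)$. Let $P^\pi$ be the law of $w(W_0;Z)$ when $(W_0,Z)$ has law $\pi_k\otimes P$. The next lemma says that the gap between $P^\pi$ and $P^0$ controls the effect of any set of paths that are never reflected at zero.

\begin{lemma}\label{lem:head}
Let $(W_0,Z)$ have law $\pi_k\otimes P$. Let $\varphi=\varphi(W_0,Z)\in[0,1]$ vanish almost surely outside
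$\Omega=\{W_0+Y_u\ge0\mbox{ for all }u\le t\}$. Then for every bounded increasing function $\Phi$ of the path,
\[
\E\big[\varphi\,\{\Phi(w(W_0;Z))-P^0(\Phi)\}\big]\le Ct\,\Gamma,\qquad\Gamma=P^\pi(\Phi)-P^0(\Phi).
\]
\end{lemma}

\begin{proof}
We begin with a one-dimensional inequality. Let $\zeta,\zeta'$ be pre-change increments and let $V$ be exponential with mean one, all independent. For bounded increasing $\psi$,
\begin{equation}\label{eq:onedim}
\E(\psi(\zeta)-\psi(\zeta'))^+\le e^B\,\E\{\psi(\zeta+V)-\psi(\zeta)\}.
\end{equation}
By integrating over level sets and taking limits, it suffices to treat $\psi=\one_{(z,\infty)}$. The claim is then
\[
\Prob(\zeta>z)\Prob(\zeta\le z)\le e^B\,\E(e^{\zeta-z};\,\zeta\le z).
\]
For $z\le0$ this follows from (\ref{eq:assume}) and Jensen's inequality. For $z>0$ it follows from $\Prob(\zeta>z)\le e^{-z}$ and $\E(e^\zeta;\zeta\le z)\ge e^{-B}\Prob(\zeta\le0)+\Prob(0<\zeta\le z)$.

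Write $\Phi_x=\Phi(w(x;Z))$ and $\varphi_u=\E(\varphi\mid Z_1,\dots,Z_u)$. The quantity to be bounded equals
\[
\E[\varphi(\Phi_{W_0}-\Phi_0)]+\sum_{u=1}^t\E[(\varphi_u-\varphi_{u-1})\Phi_0].
\]
The first term is at most $\Gamma$. For the $u$-th term of the sum, fix all increments except $Z_u$. Write $\Phi_0=\psi(Z_u)$ and $d=d_{u-1}$. On $\Omega$ we have $W_0\ge d$, so $0\le\varphi_u\le e^{-d}$. With $\zeta'$ an independent copy of $Z_u$, the conditional expectation of the term is
\[
\E\big[\varphi_u\{\psi(Z_u)-\psi(\zeta')\}\big]\le e^{B-d}\,\E\{\psi(Z_u+V)-\psi(Z_u)\},
\]
by (\ref{eq:onedim}). By (\ref{eq:path}), starting from $d+V$ instead of $0$ raises the path at time $u-1$ by exactly $V$. From time $u$ on this has the same effect as adding $V$ to $Z_u$. Hence $\psi(Z_u+V)\le\Phi_{d+V}$.

Now fix all the increments. For $x\ge0$ we have $\Prob(d+V>x)\le\kappa^{-1}e^d\,\Prob(W_0>x)$ by (\ref{eq:basic}). The function $x\mapsto\Phi_x-\Phi_0$ is increasing and vanishes at $0$, so
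\[
e^{-d}\,\E(\Phi_{d+V}-\Phi_0\mid Z)\le\kappa^{-1}\E(\Phi_{W_0}-\Phi_0\mid Z).
\]
Each term of the sum is therefore at most $e^B\Gamma/\kappa$.
\end{proof}

We next summarize an affected stream by an integer label $J$, which is roughly its final CUSUM value. A stream with label $j$ is dominated by a law $R_j$, and the stationary law has room for $R_j$ with weight $p_j$.

\begin{lemma}\label{lem:label}
There are a random variable $J\in\{1,\dots,M+1\}$ and path laws $R_1,\dots,R_M$ with the following properties.
\begin{description}
\item[(a)] $R_j\succeq P^0$ for all $j$, and $P^\pi\succeq(1-\sum_jp_j)P^0+\sum_jp_jR_j$.
\item[(b)] $Q^0(\Phi)\le\sum_{j\le M}\Prob(J=j)R_j(\Phi)+\Prob(J=M+1)$ for all increasing $\Phi$ with values in $[0,1]$.
\item[(c)] $(1-2M^{-2})\Prob(J-1\ge x)\le Q^0(w_t\ge x)$ for all $x$.
\end{description}
\end{lemma}

\begin{proof}
\emph{Step 1: the label.} The event $G=\{d_t\le2\log M\}$ is increasing in $Z$. Since $e^{-Y_u}$ is a $Q$-martingale, $Q(G)\ge1-M^{-2}$. Put $\tilde Q=Q(\cdot\mid G)$. By Harris's inequality, $\tilde Q\succeq Q$.

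Let $H$ be the least $j\in\{1,\dots,M\}$ with $Y_t<j$, and let $H=M+1$ if there is none. Call $j\le M$ regular if $\tilde Q(H=j)>M^{-3}\tilde Q(H\ge j)$, and call $M+1$ regular as well. Let $J$ be the least regular number that is at least $H$, where $Z$ has law $\tilde Q$.

Let $j$ be regular and let $i$ be the preceding regular number, or $0$ if there is none. Then $\{J\ge j\}=\{H>i\}$. No number strictly between $i$ and $j$ is regular, so
\[
\tilde Q(H\ge j)\ge(1-M^{-3})^M\,\tilde Q(H>i)\ge(1-M^{-2})\,\tilde Q(J\ge j).
\]
On $\{H\ge j\}$ we have $w_t(0;Z)\ge j-1$. Together with $Q(G)\ge1-M^{-2}$ this gives (c), because $J$ takes only regular values. If $j\le M$ is regular, then also
\begin{equation}\label{eq:hazard}
\tilde Q(J=j\mid J\ge j)\ge M^{-3},
\end{equation}
since $\tilde Q(J>j)=\tilde Q(H>j)\le(1-M^{-3})\tilde Q(H>i)$.

\emph{Step 2: trading increments for a head start.} Fix a regular $j\le M$. The event $G\cap\{J\ge j\}$ is increasing. By the results of Harris and Strassen there is a pair $Z^-\le Z^+$ with laws $Q$ and $\tilde Q(\cdot\mid J\ge j)$. Condition this pair on $J(Z^+)=j$. Then $Z^+$ has law $\tilde Q(\cdot\mid J=j)$, and the partial sums satisfy $Y^-_t\le Y^+_t<j$. By (\ref{eq:hazard}), the law of $Z^-$ has density at most $M^3e^{Y_t}$ with respect to $P$.

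Given the pair, draw $W_0$ from $\pi_k$ conditioned to exceed the positive number $j+2\log M-Y_t^-$. By (\ref{eq:basic}), the law of $(W_0,Z^-)$ has density at most
\[
c_j=\kappa^{-1}M^5e^j
\]
with respect to $\pi_k\otimes P$. Since $Y^-_t-Y^-_u\le Y^+_t-Y^+_u$, we have for all $u\le t$
\[
W_0+Y_u^-\ \ge\ j+2\log M-(Y_t^+-Y_u^+)\ \ge\ Y_u^++2\log M\ \ge\ w_u(0;Z^+).
\]
Thus $(W_0,Z^-)\in\Omega$ and $w(W_0;Z^-)\ge w(0;Z^+)$. Write the density of $(W_0,Z^-)$ as $c_j\varphi$, with $0\le\varphi\le1$.

\emph{Step 3: rearrangement.} Treat the $t+1$ arguments of $\varphi$ in turn. Holding the other arguments fixed, replace $\varphi$ by the randomized one-sided test that rejects for large values of the current argument and has the same integral over it. This operation preserves $\E\varphi$, and it does not decrease $\E[\varphi\Psi]$ for any bounded increasing $\Psi$. The test increases with its size, so monotonicity in the arguments already treated is preserved. We end with an increasing function $\varphi^*$ with values in $[0,1]$. Since $\Omega$ is increasing, $\E[\varphi^*\one_\Omega]\ge\E[\varphi\one_\Omega]=\E\varphi^*$. So $\varphi^*$ also vanishes almost surely outside $\Omega$.

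Let $R_j$ be the law of $w(W_0;Z)$ under the density $c_j\varphi^*$. For nonregular $j$ let $R_j=P^0$. For regular $j$, Steps 2 and 3 show that $R_j$ dominates the law of $w(0;Z)$ under $\tilde Q(\cdot\mid J=j)$. With $\tilde Q\succeq Q$ this gives (b). Harris's inequality gives $R_j\succeq P^\pi\succeq P^0$ for regular $j$. Finally, Lemma \ref{lem:head} applied to $\varphi^*$ gives
\[
R_j(\Phi)-P^0(\Phi)\le Ct\,c_j\Gamma\le M^7e^j\,\Gamma .
\]
Multiplying by $p_j$ and summing over $j\le M$ yields $\sum_jp_j\{R_j(\Phi)-P^0(\Phi)\}\le\Gamma$. This completes (a).
\end{proof}

\subsection{A Covering Lemma}

We use the theorem of Park and Pham \cite[Theorem 1.1]{pp} in the following form.

\begin{quote}
There is an absolute constant $c_0$ with this property. Let $\mathcal H$ be a family of nonempty subsets of a finite set, each of size at most $K$. Select every point independently with probability $p$. If the selected set contains a member of $\mathcal H$ with probability at most $1/2$, then there is a family $\mathcal G$ such that every member of $\mathcal H$ contains a member of $\mathcal G$ and $\sum_{G\in\mathcal G}\{p/(c_0\log(2K))\}^{|G|}\le1/2$.
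\end{quote}

A \emph{pattern} is a vector $x$ of $K$ nonnegative integers, and $\supp x=\{k:x_k\ne0\}$. Write $y\sqsubseteq x$ if $x_k=y_k$ for all $k\in\supp y$. The next lemma adapts the theorem to patterns and to small probabilities. It uses standard devices, namely duplication of points and the coordinatewise comparison of McDiarmid \cite{mcdiarmid}.

\begin{lemma}\label{lem:cover}
Let $\xi\in\{0,\dots,n\}^K$ have independent coordinates with $\Prob(\xi_k=j)=\theta_j>0$ for $1\le j\le n$. Let $\mathcal B\subseteq\{0,\dots,n\}^K$ and $0<\delta\le1/4$ satisfy $\Prob(x\sqsubseteq\xi\mbox{ for some }x\in\mathcal B)\le\delta$. Then there is a set $\mathcal C$ of nonzero patterns such that every $x\in\mathcal B$ has some $y\in\mathcal C$ with $y\sqsubseteq x$, and
\[
\sum_{y\in\mathcal C}\ \prod_{k\in\supp y}\frac{\theta_{y_k}}{2c_0\log(2K)}\le2\delta .
\]
\end{lemma}

\begin{proof}
Note that $0\notin\mathcal B$. Put $p=\min_j\theta_j$ and $n_j=\lfloor\theta_j/p\rfloor$, so that $\theta_j/2\le n_jp\le\theta_j$. Represent each pair $(k,j)$ by $n_j$ points. Let $\mathcal H$ consist of the sets obtained by taking some $x\in\mathcal B$ and one representative of $(k,x_k)$ for each $k\in\supp x$. Select each point with probability $p$, and say that label $j$ is present at $k$ if a representative of $(k,j)$ is selected.

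The selected set contains a member of $\mathcal H$ with probability at most $\delta$. To see this, replace the labels present at $k$ by the single label $\xi_k$, for one $k$ at a time. Given the other coordinates, success is either certain or equivalent to the presence at $k$ of a label from some set $L$. The latter has probability at most $\sum_{j\in L}n_jp\le\Prob(\xi_k\in L)$. So no replacement lowers the probability of success.

Apply the Park--Pham theorem to the union of $\lfloor1/(2\delta)\rfloor\ge1/(4\delta)$ copies of $\mathcal H$ on disjoint ground sets. Discard the members of $\mathcal G$ that lie in no member of this union. Each remaining member is nonempty and belongs to a single copy. Hence some copy has a cover with $\sum_G(p')^{|G|}\le2\delta$, where $p'=p/(c_0\log(2K))$.

In that copy choose one representative of each pair $(k,j)$, uniformly and independently. The members of the cover that consist of chosen points define patterns, and these patterns cover $\mathcal B$. The expected value of $\sum_y\prod_{k\in\supp y}n_{y_k}p'$ over these patterns is at most $2\delta$. Some choice therefore gives the required set $\mathcal C$.
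\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

For $t\le M$ apply Lemma \ref{lem:label} to each stream $k$. Denote the resulting laws by $R^t_{k,j}$, and let $R^t_{k,0}$ be the law $P^0$ of that stream. Let $J^{S,t}$ be the random pattern that is zero outside $S$ and has independent copies of the respective labels on $S$. Call a pattern $x$ \emph{$q$-significant} if some nonempty $U\subseteq\supp x$ satisfies
\begin{equation}\label{eq:signif}
\sum_{k\in U}x_k\ge\log\frac\gamma{q(U)}-15|U|\log M .
\end{equation}

\begin{lemma}\label{lem:convert}
If $q(\{k\})\ge1/(2K)$ for all $k$ and $b\ge0$, then
\[
\D_S(N_{q,b})\le\sum_{t=1}^M\Prob(J^{S,t}\mbox{ is not $q$-significant})+C(b+\log M).
\]
\end{lemma}

\begin{proof}
The worst case for $N=N_{q,b}$ is $\nu=1$. Fix $t\le M$ and write $J=J^{S,t}$. By Lemma \ref{lem:label}(c) we can arrange that $W_{k,t}\ge\varepsilon_k(J_k-1)$ for $k\in S$. Here the $\varepsilon_k$ are Bernoulli variables with mean $1-2M^{-2}$, and $J$, the $\varepsilon_k$ and the increments after time $t$ are independent.

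Condition on a significant $J$ and fix a set $U$ satisfying (\ref{eq:signif}). The sum $\sum_{k\in U}(1-\varepsilon_k)(J_k-1)$ has mean at most $2|U|/M$. So, except with probability $2/M$,
\[
\sum_{k\in U}W_{k,t}\ge\sum_{k\in U}J_k-2|U|.
\]
Put $c=b+15\log M+4$. The scheme then stops by time $t+\Delta$ if the next $\Delta$ increments of the streams in $U$ add up to at least $c|U|$. By (\ref{eq:basic}) this fails with probability at most $(e^{c/2}\rho^\Delta)^{|U|}$. Choose $\Delta=\lceil C(b+\log M)\rceil$ so that $e^{c/2}\rho^\Delta\le1/M$. Then
\[
\Prob(N>t+\Delta)\le\Prob(J^{S,t}\mbox{ is not $q$-significant})+3/M .
\]
The scheme also stops once a single statistic reaches $b+\log(8K\gamma)$. Hence, for $n\ge0$,
\[
\Prob(N>M+\Delta+n)\le\sqrt{8K\gamma}\,e^{b/2}\rho^{M+\Delta+n}\le\rho^n.
\]
Summing these tail probabilities proves the lemma.
\end{proof}

Now let $T$ be a monotone scheme satisfying (\ref{eq:arl}). Apply Lemma \ref{lem:quiet} with $\lambda=C_2/\gamma$, where $C_2$ is four times the constant in that lemma. By (\ref{eq:gamma}) its conclusion would contradict (\ref{eq:arl}). So there is a time $\nu$ such that
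\begin{equation}\label{eq:nu}
\Prob_\pi(A_{\nu,t})\le C_2t/\gamma\qquad\mbox{for all }t\ge1.
\end{equation}
Fix this $\nu$ and put $\delta=C_2M^2/\gamma$. Our choice of constants gives $\delta\le1/4$ and $2\delta\le M^3/\gamma$.

Let $\alpha_S(t)$ be the probability that $(W_1,\dots,W_t)\in A_{\nu,t}$ when the streams in $S$ change at time $1$. The history $W_1=\cdots=W_{\nu-1}=0$ has positive probability. Given this history and a change at $\nu$, the event $T-\nu+1\le t$ has probability $\alpha_S(t)$. Therefore
\begin{equation}\label{eq:lorden}
\D_S(T)\ge\sum_{t\ge1}(1-\alpha_S(t)).
\end{equation}

For $t\le M$ and $x\in\{0,\dots,M\}^K$, let $F_t(x)$ be the probability of $A_{\nu,t}$ when the $K$ paths are independent with laws $R^t_{k,x_k}$. Put $F_t(x)=1$ if some $x_k=M+1$. Let $\xi\in\{0,\dots,M\}^K$ have independent coordinates with $\Prob(\xi_k=j)=p_j$ for $j\ge1$. Applying Lemma \ref{lem:label}(a) and (b) to one stream at a time, and then (\ref{eq:nu}), we obtain
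\begin{equation}\label{eq:F}
F_t(y)\le F_t(x)\ \mbox{ if }y\sqsubseteq x,\qquad\E F_t(\xi)\le\frac\delta M,\qquad\alpha_S(t)\le\E F_t(J^{S,t}).
\end{equation}

Let $\mathcal B_t=\{x\in\{0,\dots,M\}^K:F_t(x)\ge1/M\}$. If $x\sqsubseteq\xi$ for some $x\in\mathcal B_t$, then $F_t(\xi)\ge1/M$. By Markov's inequality this has probability at most $\delta$. Since $2c_0\log(2K)\le M^2$, Lemma \ref{lem:cover} gives a cover $\mathcal C_t$ of $\mathcal B_t$ with
\begin{equation}\label{eq:cover}
\sum_{y\in\mathcal C_t}\ \prod_{k\in\supp y}M^{-10}e^{-y_k}\le2\delta .
\end{equation}
Define
\[
q(U)=\frac{\one\{|U|=1\}}{2K}+\gamma\sum_{t=1}^M\ \sum_{y\in\mathcal C_t:\ \supp y=U}\ \prod_{k\in U}M^{-15}e^{-y_k}.
\]
This function does not depend on $S$. By (\ref{eq:cover}) its total mass is at most $1/2+2\delta\gamma M^{-4}\le1$, so it is a prior.

Every pattern $x$ with $F_t(x)\ge1/M$ is $q$-significant. Indeed, if $x\in\mathcal B_t$, take $U=\supp y$ for some $y\in\mathcal C_t$ with $y\sqsubseteq x$. If some $x_k=M+1$, take $U=\{k\}$ and use $M\ge\log(2K\gamma)$. Hence (\ref{eq:F}) gives
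\[
\Prob(J^{S,t}\mbox{ is not $q$-significant})\le1-\alpha_S(t)+1/M.
\]
By Lemma \ref{lem:convert} and (\ref{eq:lorden}),
\[
\D_S(N_q)\le\D_S(T)+1+C(\log\ell+\log M)\le\D_S(T)+C\log\log(K\gamma).
\]
This proves Theorem \ref{thm:main}. \qed

\subsection{Proof of Theorem \ref{thm:targets}}

(i) For each $S$ with $t_S<\infty$, form the pattern with entries $\lfloor I_kt_S\rfloor+1$ on $S$ and zeros elsewhere. Let $\mathcal B$ be the set of these patterns, which we may assume nonempty, and let $n$ be their largest entry. Put $\xi_k=\lfloor V_k\rfloor$ if this is at most $n$, and $\xi_k=0$ otherwise. By hypothesis Lemma \ref{lem:cover} applies with $\delta=1/\gamma$ and $\theta_j=(1-e^{-1})e^{-j}$. It gives a cover $\mathcal C$ with $\sum_{y\in\mathcal C}\prod_{k\in\supp y}M^{-2}e^{-y_k}\le2/\gamma$. Thus
\[
q(U)=\gamma\sum_{y\in\mathcal C:\ \supp y=U}\ \prod_{k\in U}M^{-3}e^{-y_k}
\]
is a prior. Each $S$ with $t_S<\infty$ contains a nonempty $U$ with
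\[
\log\frac\gamma{q(U)}\le\sum_{k\in U}(I_kt_S+1+3\log M).
\]
So $N_q$ stops by the time the random walk $\sum_{k\in U}Y_{k,u}$ exceeds $t_S\sum_{k\in U}I_k+C|U|\log M$. Its steps have mean $\sum_{k\in U}I_k\ge|U|/B$ and second moment at most $B|U|^2$. By Wald's identity and Lorden's inequality, the expected crossing time is at most $t_S+C\log M$.

(ii) Keep the notation of Section 5.5, and put $t(S)=\lceil t_S\rceil+1$. Since $\bar I_k\ge1/B$, it suffices to show that the event
\begin{equation}\label{eq:event}
\mbox{for some $S$,}\quad V_k\ge t(S)\bar I_k+15\log M\ \mbox{ for all }k\in S
\end{equation}
has probability at most $1/\gamma$. Except with probability $1/(2\gamma)$, all $V_k$ are below $\log(2K\gamma)$. We may therefore restrict attention to the sets $S$ with $t(S)\bar I_k<\log(2K\gamma)$ for all $k\in S$. These have $t(S)\le M$. Let $\mathcal F_t$ consist of those with $t(S)=t$.

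Let $S\in\mathcal F_t$. Since $\alpha_S$ is nondecreasing, (\ref{eq:lorden}) gives $t(1-\alpha_S(t))\le t-1$, and so $\alpha_S(t)\ge1/M$. Lemma \ref{lem:label}(c) and the bound $\E_{g_k}e^{W_{k,t}}\le(t+1)e^{t\bar I_k}$ show that the label $J_k$ of stream $k$ satisfies
\begin{equation}\label{eq:labeltail}
\Prob(J_k\ge j)\le M^2e^{t\bar I_k-j}.
\end{equation}
In particular, $J^{S,t}$ contains the label $M+1$ with probability at most $2K^2\gamma M^2e^{-M}\le1/(2M)$. If such labels are replaced by $0$, then by (\ref{eq:F}) the mean of $F_t$ is still at least $1/(2M)$.

Activate the streams independently, stream $k$ with probability $M^{-10}e^{-t\bar I_k}$. Give each active stream an independent copy of its label, with $M+1$ replaced by $0$, and give the other streams the label $0$. By (\ref{eq:labeltail}) each label $j\ge1$ occurs with probability at most $p_j$. So the resulting pattern $\xi'$ can be coupled with $\xi$ so that $\xi'\sqsubseteq\xi$. Given an active set that contains a member of $\mathcal F_t$, the mean of $F_t(\xi')$ is at least $1/(2M)$. By (\ref{eq:F}), such an active set has probability at most $2\delta\le1/2$.

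Now divide all activation probabilities by $M^5$, and let $u$ be the new probability of containing a member of $\mathcal F_t$. The union of $M^5$ independent new active sets is stochastically smaller than one old active set. Hence $1-(1-u)^{M^5}\le2\delta$, which gives $u\le4\delta M^{-5}\le2M^{-2}/\gamma$. The new active set has the law of $\{k:V_k\ge t\bar I_k+15\log M\}$. Summing over $t\le M$, the event (\ref{eq:event}) has probability at most $1/(2\gamma)+2/(M\gamma)\le1/\gamma$. \qed

\subsection{Proof of Theorem \ref{thm:homog}}

Let $q_*(U)=2^{-|U|}\binom K{|U|}^{-1}$. This is a prior with $q_*(\{k\})=1/(2K)$. Let $\bar F_t(x)$ be the average of $F_t$ over all permutations of the coordinates of $x$. It has the first two properties in (\ref{eq:F}). Hence $\{x\in\{0,\dots,M\}^K:\bar F_t(x)\ge1/M\}$ has a cover $\mathcal C_t$ satisfying (\ref{eq:cover}). We claim that every $x$ in this set is $q_*$-significant.

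Let $n_j$ be the number of entries of $x$ equal to $j$. Suppose that $y$ has $r\ge1$ nonzero entries, of which $r_j$ equal $j$. The probability that $y\sqsubseteq x'$, for a uniformly permuted copy $x'$ of $x$, vanishes unless $r_j\le n_j$ for all $j\ge1$. It is at most $\prod_{j\ge1}(en_j/K)^{r_j}$, because $K(K-1)\cdots(K-r+1)\ge(K/e)^r$. Every permuted copy of $x$ is covered, so these probabilities sum over $y\in\mathcal C_t$ to at least one. Comparing with (\ref{eq:cover}), we find $y\in\mathcal C_t$ with $r_j\le n_j$ for all $j\ge1$ and
\[
\sum_{j:\,r_j>0}r_j\Big[j+\log\frac{eM^{10}n_j}K\Big]\ge\log\frac1{2\delta}>0 .
\]
Let $U$ consist of all $k$ whose label $x_k$ has a positive bracket in this sum. Then $U$ is nonempty, and $n_{x_k}\le|U|$ for $k\in U$. Therefore
\[
\sum_{k\in U}\Big[x_k+\log\frac{eM^{10}|U|}K\Big]\ge\log\frac1{2\delta}\ge\log\gamma-3\log M .
\]
Since $\log(1/q_*(U))\le|U|\log(2eK/|U|)$, this implies (\ref{eq:signif}) and proves the claim. Patterns containing $M+1$ are significant as before.

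If $S$ is uniform among the sets of size $m$, then $J^{S,t}$ is exchangeable. By (\ref{eq:F}), the average of $\alpha_S(t)$ is at most
\[
\E\bar F_t(J^{S,t})\le\Prob(J^{S,t}\mbox{ is $q_*$-significant})+1/M.
\]
The last probability is the same for every fixed $S$ of size $m$. Lemma \ref{lem:convert} and (\ref{eq:lorden}) now give the inequality of the theorem for the scheme $N_{q_*,b}$ with $b=\log(e^2a\ell)$.

It remains to check that $N_h\le N_{q_*,b}$. When $N_{q_*,b}$ stops, at time $n$ say, some set $U$ of size $r$ satisfies $\sum_{k\in U}(W_{k,n}-b)\ge a-1+r\log(K/r)$. Since $h$ is positive, increasing and convex,
\[
\sum_{k=1}^Kh(W_{k,n})\ge r\log\Big(1+\frac{e^2a}r\,e^{(a-1)/r}\Big).
\]
If $r\le a$, the right-hand side is at least $2r+a-1\ge a$. If $r>a$, it is at least $r\log(1+e^2a/r)\ge a\log(1+e^2)\ge a$. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}

Put $L=\log\gamma$ and $I=\mu^2/2$. Delays are computed with both streams changing at time $1$. We call an event negligible if its probability decays faster than any power of $L$. The stopping times $\sigma$, $\sigma'$ and $T$ below have second moments $O(L^2)$, so negligible events contribute $o(1)$ to their means.

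Let $N$ be a penalized SUM scheme satisfying (\ref{eq:arl}). By Theorem \ref{thm:arl} its alarm region has $\pi$-measure at most $C/\gamma$. By (\ref{eq:basic}), $\pi\{w_k\ge x\}\ge\kappa e^{-x}$ and $\pi\{w_1+w_2\ge x\}\ge\kappa^2(1+x)e^{-x}$. Hence
\[
a_{\{1\}},\,a_{\{2\}}\ge L-C,\qquad a_{\{1,2\}}\ge x_0:=L+\log L-C.
\]
Let $\sigma$ be the first time that $W_{1,n}+W_{2,n}\ge x_0$. Off a negligible event, $\sigma\le3L/(4I)$ and neither statistic reaches $L-C$ by that time, so that $N\ge\sigma$. We have $W_{k,n}\le Y_{k,n}-\inf_uY_{k,u}$, and $-\inf_uY_{k,u}$ has mean at most one. Wald's identity gives $2I\,\E\sigma\ge x_0-2$. Thus
\[
\D_{\{1,2\}}(N)\ge\frac{L+\log L}{2I}-O(1).
\]

Now put $x_1=L+\frac23\log L+4$ and $c=x_1/2+L^{2/3}$. Let $T$ be the first time that $\min(W_{1,n},c)+\min(W_{2,n},c)\ge x_1$. On its alarm region, $v=\min(w_1,c)$ lies in $[x_1-c,c]$ and $w_2\ge x_1-v$. Splitting this interval into unit pieces bounds the $\pi$-measure of the region by $3L^{2/3}e^{1-x_1}\le1/(2\gamma)$. So $T$ satisfies (\ref{eq:arl}).

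Let $\sigma'$ be the first time that $Y_{1,n}+Y_{2,n}\ge x_1$. Off a negligible event, $\sigma'\le L/I$, and both the overshoot and $|Y_{1,\sigma'}-Y_{2,\sigma'}|$ are at most $L^{2/3}$. Then both $Y_{k,\sigma'}\le c$, and so $T\le\sigma'$. Therefore
\[
\D_{\{1,2\}}(T)\le\frac{L+\frac23\log L}{2I}+O(1).
\]
Subtracting the two bounds proves the proposition. \qed

\end{document}
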